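# SPIF: Diagonally Preconditioned Influence Scores from an Optimal Number of Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only influence estimation scores a pool of training examples along one shared direction in parameter space. Without curvature, a direction of accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ forward passes in any dimension $d$. We ask what it costs to include the diagonal of the empirical Fisher matrix. Any method that probes this diagonal along data-independent directions, as ZOIF does, needs $\Omega(d)$ passes. For a diagonal with condition number $\kappa$, small $\varepsilon$, and large $d\ge(\kappa/\varepsilon^2)^4$, we prove that the optimal cost is $\Theta(\kappa\varepsilon^{-2}\log d)$. With $R+1\ge2$ rounds of adaptivity it is $\Theta(\kappa\varepsilon^{-2}\log d\,\log^{(R)}d)$, where $\log^{(R)}$ is the $R$-fold logarithm. The upper bound is attained by SPIF, which builds a sparse and exactly unbiased shared direction. The lower bound holds for arbitrary exact queries, even for choosing the better of two candidates. It also shows that $\ell_2$ sampling needs $\Omega(\log^2 d)$ nonadaptive and $\Omega(\log d)$ adaptive linear measurements.

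## 1 Introduction

Influence functions rank training examples by their first-order effect on a target loss (Koh and Liang, 2017). Let $a$ be the gradient of a candidate example and $b$ the gradient of a proxy loss. Up to a positive factor, the candidate's score is

$$\mathcal I(a)=-a^\top Wb,\tag{1}$$

where $W$ approximates the inverse curvature. The ZOIF framework of He et al. (2026) evaluates such scores without backpropagation. It estimates $b$ from Gaussian perturbations, applies an estimate of $W$, and differentiates each candidate's loss along the resulting direction.

The variant with the best average in their main performance table, ZOIF_dia, uses a diagonal $W$ built from squared zeroth-order (ZO) gradients. In their consistency experiment, it is also the variant that agrees least with first-order selection. Their analysis leaves the error of this operator as a parameter. Under backpropagation, the diagonal comes almost free with the gradients. This suggests the question studied here: *How many forward passes does it take to apply the true diagonal preconditioner?*

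We answer it with SPIF (**S**parse-**P**robe **I**nfluence **F**unction estimation) and a matching lower bound. SPIF first uses the proxy loss to locate a few random coordinates. It then reads the curvature exactly on those coordinates. Finally, it scores the pool along a sparse shared direction.

The contributions are as follows.

- We determine the number of forward evaluations needed to prepare the direction, up to absolute constants, for every number of rounds (Table 1). Unlike the identity, the diagonal admits no dimension-free method.
- We construct an unbiased gradient estimator with $O(1)$ expected nonzero entries. Up to a constant, it satisfies the same second-moment bound as the Gaussian ZO estimator. Its cost of $O(\log d)$ evaluations is optimal.
- We prove that $R$-round $\ell_2$ sampling needs $\Omega(\log d\,\log^{(R)}d)$ measurements. For $R=1$ this matches the sketch size of Jayaram and Woodruff (2018).

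| Rounds | Necessary and sufficient number of probes |
|---|---|
| $1$ | $\Theta(d)$ |
| $2$ | $\Theta(\kappa\varepsilon^{-2}\log^2 d)$ |
| $3$ | $\Theta(\kappa\varepsilon^{-2}\log d\,\log\log d)$ |
| $R+1$ | $\Theta(\kappa\varepsilon^{-2}\log d\,\log^{(R)}d)$ |
| $\log^* d+1$ or more | $\Theta(\kappa\varepsilon^{-2}\log d)$ |

*Table 1: The cost of diagonal preconditioning (Corollary 4).*

## 2 Related Work

Our question comes from forward-only data attribution. The tools come from sketching and adaptive sensing.

### 2.1 Forward-Only Influence and Curvature Estimates

Ko et al. (2024) score candidates by forward passes but use gradients on the proxy side. He et al. (2026) remove those gradients with the estimator of Malladi et al. (2023). Hu et al. (2026) bound the sketch size needed for projected influence with a full curvature matrix in terms of its effective dimension.

Squared ZO gradients are known to carry little coordinate-wise information. Dbouk et al. (2026) show this for ZO-Adam, and Ma et al. (2026) describe the effect as uniform damping. CurvZO (Wang et al., 2026) uses sparse perturbations with inverse-probability weights. These papers study particular estimators, whereas we optimize over all forward-only methods.

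### 2.2 Sampling and Adaptive Sensing

An $\ell_p$ sampler returns an index $j$ with probability roughly proportional to $|b_j|^p$ (Monemizadeh and Woodruff, 2010). Sketches with $O(\log d)$ rows exist for $p<2$, while the known sketches for $p=2$ have $O(\log^2d)$ rows (Jowhari et al., 2011; Jayaram and Woodruff, 2018).

The measurement lower bounds we know of come from locating one dominant coordinate. They are $\Omega(\log^{1/R}d)$ for $R$ rounds and $\Omega(\log\log d)$ in general (Price and Woodruff, 2013). The latter is tight for that task (Indyk et al., 2011). Theorem 5 shows that adaptive $\ell_2$ sampling is exponentially more expensive.

Estimating inner products from $\ell_2$ samples is standard (Clarkson et al., 2012). Together with existing sketches, it essentially gives the two-round upper bound. SPIF combines precision sampling (Andoni et al., 2011), CountSketch (Charikar et al., 2002), successive elimination (Haupt et al., 2011), and randomized truncation (Rhee and Glynn, 2015).

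Our lower bound starts from the per-coordinate change of measure of Arias-Castro et al. (2013). The new step integrates it over many signal magnitudes, so that sensing effort is charged once rather than once per scale. Iterated-logarithm round trade-offs also arise in best-arm identification (Agarwal et al., 2017).

## 3 Background and Problem Setup

### 3.1 Diagonally Preconditioned Influence

Fix a checkpoint $\theta_0\in\mathbb R^d$ with $d\ge3$. Let $a_1,\dots,a_n$ be the candidate gradients at $\theta_0$, let $b$ be the average proxy gradient, and let $g_1,\dots,g_N$ be the gradients of reference examples. For a known damping $\lambda>0$, put

$$h_j=\frac1N\sum_{q=1}^N g_{qj}^2,\qquad W_j=\frac1{h_j+\lambda},\qquad W=\operatorname{Diag}(W_1,\dots,W_d).$$

Then (1) is the first-order counterpart of the ZOIF_dia score. We measure error on the Cauchy–Schwarz scale $\|a\|_W\|b\|_W$, where $\|a\|_W^2=a^\top Wa$.

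### 3.2 Probes and Rounds

A *probe* chooses a direction $u$ and returns directional derivatives at $\theta_0$. It returns either $\langle b,u\rangle$ and all $\langle g_q,u\rangle$, or $\langle a_i,u\rangle$ for one candidate. This is the zero-radius limit of a forward difference. We do not analyze finite-radius or rounding errors.

For linear losses, a forward pass at any point is exactly a probe. Our lower bounds therefore also cover perturbations of arbitrary size.

A *round* is a batch of probes chosen before any of its answers are seen.

**Definition 1.** A method first makes at most $Q$ setup probes. It then computes each score $w_i$ from the setup and one further probe of candidate $i$. It is *$\varepsilon$-accurate* if, for each $i$,

$$\mathbb P\big(|w_i-\mathcal I(a_i)|\le\varepsilon\|a_i\|_W\|b\|_W\big)\ge2/3.$$

Logarithms are natural. We write $\Lambda=\Lambda_1=\log d$, $\Lambda_{r+1}=\max\{1,\log\Lambda_r\}$, and $\Lambda_\infty=1$, so that $\log^{(R)}d$ means $\Lambda_R$. The letters $c,C$ denote positive absolute constants.

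### 3.3 Gaussian ZO Estimation

With $K$ standard Gaussian directions, the estimator $\tilde g=K^{-1}\sum_l\langle g,u_l\rangle u_l$ has mean $g$ and covariance $(\|g\|^2I+gg^\top)/K$. Hence $K=O(\varepsilon^{-2})$ suffices when $W=I$.

The same formula gives the known bias of the ZO second moment:

$$\mathbb E\,\frac1N\sum_q\tilde g_{qj}^2=\Big(1+\frac1K\Big)h_j+\frac1K\sum_{l=1}^d h_l.$$

For an average coordinate and $K\ll d$, the term that does not depend on $j$ dominates by a factor of about $d/K$.

## 4 Methodology

### 4.1 Reduction to Sparse Gradient Estimation

One probe along the coordinate vector $e_j$ reveals $W_j$. So $W$ is cheap to apply to a sparse vector, and it suffices to construct $\hat b$ with

$$\mathbb E\hat b=b,\qquad \mathbb E\,\hat b\hat b^\top\preceq C\|b\|^2I,\qquad \mathbb E\|\hat b\|_0\le2.\tag{2}$$

### 4.2 SPIF: Sparse-Probe Influence Estimation

#### Step 1: Locating Coordinates

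Use twelve Gaussian probes to form $s^2=\frac1{12}\sum_{l=1}^{12}\langle b,u_l\rangle^2$. If $s=0$, return $\hat b=0$. Draw independent uniform variables $U_j\in(0,1)$, and define

$$y_j=\frac{b_j}{s\sqrt{U_j}},\qquad p_j=\min\{1,b_j^2/s^2\}.$$

Thus $|y_j|\ge1$ exactly when $U_j\le p_j$. A linear measurement of $y$ is a probe of $b$ divided by $s$, so the Gaussian probes can share the first round with these measurements.

Appendix A defines a routine $\mathrm{Sieve}(y,\nu,R)$ with an effort parameter $\nu\ge1$. It uses at most $R$ rounds and returns a list $S_\nu$ of at most $\nu$ indices. Draw a positive integer $\bar\nu$ with $\mathbb P(\bar\nu\ge\nu)=\nu^{-4}$. Run efforts $1,\dots,\bar\nu$ independently and in parallel, and let $S$ be the union of their lists.

#### Step 2: Reading the Curvature

Probe $e_j$ for each $j\in S$. This gives $b_j$, $p_j$ and $W_j$. Let $\nu_j$ be the least effort whose list contains $j$, and set

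$$\hat b_j=\begin{cases}\nu_j^4\,b_j/p_j&\text{if }j\in S\text{ and }U_j\le p_j,\\0&\text{otherwise.}\end{cases}\tag{3}$$

The factor $\nu_j^4$ compensates exactly for the coordinates that Step 1 misses.

#### Step 3: Directional Scoring

Average $W\hat b$ over independent copies, and probe each candidate along the average, as in ZOIF.

> **Algorithm 1: SPIF**
>
> **Input:** number of copies $k$, round parameter $R\ge1$.
>
> 1. Run $k$ independent copies of Step 1 in parallel.
> 2. In one more round, probe all listed coordinates and form $\hat b^{(1)},\dots,\hat b^{(k)}$ by (3). Set $v=k^{-1}\sum_l W\hat b^{(l)}$.
> 3. Return $w_i=-\langle a_i,v\rangle$ for $i=1,\dots,n$.

**Remark.** In expectation, $v$ has at most $2k$ nonzero entries, and at most $2k$ probes need the reference set. The method applies unchanged whenever $W_j$ is a known function of $g_{1j},\dots,g_{Nj}$, including the Adam-type weight $(\sqrt{h_j}+\lambda)^{-1}$.

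### 4.3 Theoretical Properties

We first bound the error of SPIF and then show that its cost cannot be improved. Proofs are in Appendix B.

#### 4.3.1 Accuracy of SPIF

**Assumption 1.** The preconditioner satisfies $\max_jW_j\le\kappa\min_jW_j$, where $\kappa\ge2$.

**Theorem 1.** *Let $1\le R\le\infty$. The estimator (3) satisfies (2). Algorithm 1 uses at most $R+1$ setup rounds and at most $Ck\Lambda\Lambda_R$ setup probes in expectation. Under Assumption 1, every candidate satisfies*

$$\mathbb E w_i=\mathcal I(a_i),\qquad \operatorname{Var}(w_i)\le\frac{C\kappa}{k}\|a_i\|_W^2\|b\|_W^2.$$

This gives a selection guarantee without a gap condition. Let $\hat{\mathcal D}$ and $\mathcal D^*$ index the $n_s$ smallest estimated and true scores. The excess true score of $\hat{\mathcal D}$ is at most the sum of the absolute errors over their symmetric difference. By Cauchy–Schwarz, $k\ge C\kappa/\varepsilon^2$ gives

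$$\mathbb E\,\frac1{n_s}\Big[\sum_{i\in\hat{\mathcal D}}\mathcal I(a_i)-\sum_{i\in\mathcal D^*}\mathcal I(a_i)\Big]\le\varepsilon\|b\|_W\Big(\frac2{n_s}\sum_{i=1}^n\|a_i\|_W^2\Big)^{1/2}.$$

#### 4.3.2 Matching Lower Bounds

We prove the lower bounds for an easier task, the *sign problem*. There is one reference example and one candidate $a$. Assumption 1 holds, and $|\mathcal I(a)|\ge2\varepsilon\|a\|_W\|b\|_W>0$. After its setup, the method receives $a$ and $b$ in full. It must output the sign of $\mathcal I(a)$ with probability at least $2/3$. Equivalently, it must select the better of $a$ and $-a$.

**Theorem 2.** *There are absolute constants $\varepsilon_0,d_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $d\ge\max\{d_0,(\kappa/\varepsilon^2)^4\}$, and $1\le R\le\infty$. Every method that solves the sign problem with $R+1$ setup rounds has*

$$Q\ge c\,\kappa\varepsilon^{-2}\Lambda\Lambda_R.$$

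**Theorem 3.** *Let $\varepsilon\le1/30$. Suppose a method solves the sign problem while evaluating the reference example only along a $Q$-dimensional subspace drawn independently of the instance. Then $Q\ge cd$.*

Theorem 3 covers every one-round setup. It also covers any post-processing of Gaussian ZO reference gradients, so correcting the bias in Section 3.3 cannot remove the linear cost.

**Corollary 4.** *Under the conditions on $\varepsilon$ and $d$ in Theorem 2, the least setup budget of a method that is $\varepsilon$-accurate under Assumption 1 is $\Theta(d)$ with one round. It is $\Theta(\kappa\varepsilon^{-2}\Lambda\Lambda_R)$ with $R+1\ge2$ rounds. The constants do not depend on $R$.*

#### 4.3.3 Consequence for $\ell_2$ Sampling

**Theorem 5.** *Fix $\rho\in(0,1]$ and let $d$ be sufficiently large. Suppose that, for every nonzero $b\in\mathbb R^d$, a procedure makes $R$ rounds of linear measurements and outputs a set $S$ with*

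$$\mathbb E|S|\le\sqrt d,\qquad \mathbb P(j\in S)\ge\rho\frac{b_j^2}{\|b\|^2}-\frac1d\quad\text{for all }j.$$

*Then on some $b$ it makes at least $c\rho\Lambda\Lambda_R$ measurements in expectation. Step 1 attains this order for an absolute constant $\rho$.*

The hypothesis covers $\ell_2$ samplers with constant relative error and constant failure probability. It also covers the support of any estimator satisfying (2). The theorem counts measurements of real vectors and does not settle the bit complexity of streaming samplers.

## 5 Conclusion

For fixed conditioning, a diagonal preconditioner raises the forward-only setup cost from $O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-2}\log d)$. Reaching this cost requires choosing the curvature probes from the data, and $\log^*d+1$ rounds suffice.

These results are theoretical: the constants are not optimized, and we report no experiments. The upper bound holds in every dimension, but we have not determined the optimal cost when $\kappa/\varepsilon^2>d^{1/4}$.

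## Appendix A: The Sieve Routine

**Schedule.** Start from $\lceil2\Lambda\rceil+14$. Apply $m\mapsto\lceil4\log m\rceil$ as long as the current value exceeds $30$ and fewer than $R$ values have been produced. List the values in increasing order as $m_1,\dots,m_{R'}$. Then

$$14\le m_1\le30\Lambda_R,\qquad m_{r+1}\ge2m_r,\qquad m_{r+1}^2\le e^{m_r/2}.\tag{4}$$

The upper bound on $m_1$ follows by induction, since $m\le30\Lambda_r$ implies $\lceil4\log m\rceil\le30\Lambda_{r+1}$. Put $\mathcal E_1=\Lambda$ and $\mathcal E_r=\Lambda/m_r^2$ for $r\ge2$.

**Rows.** A *row* of width $B$ gives each active coordinate an independent uniform bucket in $[B]$ and an independent random sign. It measures the signed sum of the $y_l$ in each bucket. It *votes* for $l$ if the sum in the bucket of $l$ has absolute value at least $1/2$.

> **Algorithm 2: $\mathrm{Sieve}(y,\nu,R)$**
>
> 1. Make every coordinate active.
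> 2. For $r=1,\dots,R'$, measure $\nu m_r$ independent rows of width $480\nu\lceil1+\mathcal E_r\rceil$. Keep the active coordinates that receive at least half of the votes.
> 3. Return the active set if its size is at most $\nu$, and the empty set otherwise.

By (4), the number of probes is at most

$$C\nu^2\sum_r m_r(1+\mathcal E_r)\le C\nu^2\Big(2m_{R'}+\Lambda m_1+\Lambda\sum_{r\ge2}\frac1{m_r}\Big)\le C\nu^2\Lambda\Lambda_R.\tag{5}$$

## Appendix B: Theoretical Results and Proofs

### B.1 Proof of Theorem 1

Assume $b\ne0$. Call $l$ *light* if $|y_l|<1/4$ and *large* otherwise. The *light energy* of a set is the sum of $y_l^2$ over its light members. Define

$$V_l=\begin{cases}1&l\text{ large},\\y_l^2/\Lambda&l\text{ light},\end{cases}\qquad D=\sum_lV_l.$$

**Lemma 6.** *Fix $y$, an integer $\nu\ge D$, and $j$ with $|y_j|\ge1$. Then $\mathbb P(j\notin S_\nu)\le e^{-\nu}$.*

*Proof.* There are at most $\nu$ large coordinates, and the initial light energy is at most $\nu\Lambda$. Suppose that round $r$ begins with light energy at most $\nu\mathcal E_r$, and let $B$ be its width.

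Call a row *bad* for $l$ if the other coordinates contribute at least $1/4$ in absolute value to the bucket of $l$. A union bound over the large coordinates and Chebyshev's inequality for the light ones give

$$\mathbb P(\text{bad})\le\frac{\nu+16\nu\mathcal E_r}{B}\le\frac1{30}.$$

At least half of the rows are therefore bad with probability at most $(4/30)^{\nu m_r/2}\le e^{-\nu m_r}$. This bounds both the probability that $j$ is discarded and the probability that a given light coordinate survives.

For $r<R'$, Markov's inequality shows that the surviving light energy exceeds $\nu\mathcal E_{r+1}$ with probability at most $m_{r+1}^2e^{-\nu m_r}\le e^{-\nu m_r/2}$. For $r=R'$, some light coordinate survives with probability at most $de^{-\nu m_r}\le e^{-\nu m_r/2}$.

If none of these events occurs, the final set contains $j$ and consists of at most $\nu$ large coordinates. Their total probability is at most $2\sum_re^{-\nu m_r/2}\le4e^{-7\nu}\le e^{-\nu}$. ∎

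**Cost and sparsity.** Multiplying (5) by $\nu^{-4}$ and summing bounds the expected cost of one copy by $C\Lambda\Lambda_R$. Also $\mathbb E|S|\le\sum_\nu\nu^{-3}<2$.

**Unbiasedness.** Imagine that all efforts are run. This defines $\nu_j$ independently of $\bar\nu$, and $j\in S$ exactly when $\nu_j\le\bar\nu$. On $\{U_j\le p_j\}$, Lemma 6 makes $\nu_j$ finite almost surely. Averaging over $\bar\nu$ gives

$$\mathbb E_{\bar\nu}\big[\nu_j^4\mathbf 1\{\nu_j\le\bar\nu\}\big]=1,\qquad \mathbb E_{\bar\nu}\big[\nu_j^8\mathbf 1\{\nu_j\le\bar\nu\}\big]=\nu_j^4.\tag{6}$$

The first identity and $\mathbb P(U_j\le p_j\mid s)=p_j$ show that $\mathbb E\hat b_j=b_j$.

**Moments of $D$.** Put $\beta_l=b_l^2/s^2$ and $\beta=\sum_l\beta_l$. Integrating over $U_l$ gives

$$\mathbb E[V_l\mid s]\le16\beta_l+\beta_l\log_+(1/\beta_l)/\Lambda\le17\beta_l+1/d.$$

For the last step, treat $\beta_l\ge1/d$ and $\beta_l<1/d$ separately.

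A sum $X$ of independent $[0,1]$ variables satisfies $\mathbb EX^p\le\mathbb EX\cdot\mathbb E(1+X)^{p-1}$. By induction, $\mathbb EX^p\le(\mathbb EX+p)^p$. Hence $D_j=1+\sum_{l\ne j}V_l$ satisfies

$$\mathbb E[D_j^5\mid s]\le C(1+\beta)^5.$$

**Second moment.** On $\{U_j\le p_j\}$ we have $D=D_j\ge1$, and Lemma 6 gives $\mathbb E[\nu_j^4\mid y]\le CD_j^4$. Given $s$, the variable $D_j$ is independent of $U_j$. For $b_j\ne0$, the second identity in (6) now yields

$$\mathbb E[D\hat b_j^2\mid s]\le C\frac{b_j^2}{p_j}(1+\beta)^5\le C\|b\|^2(1+\beta^{-1})(1+\beta)^5.$$

Since $\beta$ has the law of $12/\chi^2_{12}$, the right side has expectation at most $C\|b\|^2$. The support of $\hat b$ has size at most $D$. For every $a$, Cauchy–Schwarz therefore gives

$$\mathbb E\langle a,\hat b\rangle^2\le\sum_ja_j^2\,\mathbb E[D\hat b_j^2]\le C\|a\|^2\|b\|^2.$$

This proves (2). Finally,

$$\operatorname{Var}(w_i)\le\frac Ck\|Wa_i\|^2\|b\|^2\le\frac{C\kappa}k\|a_i\|_W^2\|b\|_W^2.\qquad∎$$

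### B.2 Notation for the Lower Bounds

In Sections B.2–B.5, $d$ is large, and $o(1)$ is uniform in $\kappa$, $\varepsilon$ and $R$. Let

$$b=x+\xi,\qquad \xi\sim\mathcal N(0,I_d).$$

The $x_j$ are independent of one another and of $\xi$. Each has density $50/(\Lambda\mu^3)$ on $\mu\in[d^{0.35},d^{0.37}]$ and is zero otherwise. Call $\Gamma=\{j:x_j\ne0\}$ the set of *spikes*. Then

$$\pi:=\mathbb P(j\in\Gamma)\le d^{-0.7},\qquad \mathbb Ex_j^2=1,\qquad \mathbb Eb_j^4\le Cd^{0.74}.\tag{7}$$

Thus the spikes carry about half the energy of $b$, spread evenly over $\Theta(\log d)$ scales.

We may assume that the probe directions $u_1,u_2,\dots$ are orthonormal, because Gram–Schmidt preserves both the information and the rounds. After the procedure stops, set $u_t=0$ up to time $d$. Given $x$ and the past, the noises $\langle u_t,\xi\rangle$ of new probes are independent standard Gaussians.

### B.3 The Cost of Finding Spikes

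**Lemma 7.** *Let $1\le R\le\infty$. Suppose a randomized $R$-round procedure makes $\bar Q$ measurements of $b$ in expectation and outputs $S\subseteq[d]$. Then*

$$\mathbb E|S\cap\Gamma|\le\frac{C\bar Q}{\Lambda\Lambda_R}+2d^{-0.65}\,\mathbb E|S|.$$

*Proof.* Fix $j$, and let $P_\mu$ be the law conditional on $x_j=\mu$. Include the random seed and all other entries of $x$ in the initial $\sigma$-field. Put

$$M_t=\sum_{l\le t}u_{lj}\langle u_l,\xi+x_je_j\rangle,\qquad \tau_t=\sum_{l\le t}u_{lj}^2.$$

Both are determined by the initial $\sigma$-field and the answers. Under $P_0$, the process $M_t$ is a martingale with $E_0M_d^2=E_0\tau_d$. The log-likelihood ratio of $P_\mu$ to $P_0$ at time $t$ is

$$L_t=\mu M_t-\mu^2\tau_t/2.$$

We claim that

$$\int_0^\infty P_\mu(L_d>\Lambda/20)\,\frac{d\mu}{\mu^3}\le\frac{C\,E_0\tau_d}{\Lambda_R}.\tag{8}$$

*One batch.* Let $\psi(z,G)=\mathbb P(\mathcal N(z/2,z)>G)$. For $z\le G$ this is at most $e^{-G^2/(8z)}$. For $G\ge1$ and $\tau\ge0$, substituting $z=\mu^2\tau$ gives

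$$\int_0^\infty\psi(\mu^2\tau,G)\frac{d\mu}{\mu^3}=\frac\tau2\int_0^\infty\psi(z,G)\frac{dz}{z^2}\le\frac\tau2\Big(\frac8{G^2}+\frac1G\Big)\le\frac{5\tau}G.$$

Consider a batch of probes chosen at once. Suppose it increases $\tau_t$ by $\Delta\tau$ and changes the log-likelihood ratio from $L$ to $L'$. Given the past, $L'-L$ has law $\mathcal N(\mu^2\Delta\tau/2,\mu^2\Delta\tau)$ under $P_\mu$. Changing measure on the past gives

$$P_\mu(L\le A,\ L'-L>G)\le e^AE_0\psi(\mu^2\Delta\tau,G).$$

Consequently,

$$\int_0^\infty P_\mu(L\le A,\ L'-L>G)\frac{d\mu}{\mu^3}\le\frac{5e^A}{G}E_0\Delta\tau.\tag{9}$$

*The case $\Lambda_R<40$.* This case includes unlimited adaptivity. We may assume $\Lambda/20\ge2$. If $L_d>2$, consider the first $t$ with $L_t>1$.

If $L_t>2$, a single probe caused a jump of more than $1$ from a value of at most $1$. Summing (9) over single probes bounds this contribution to (8) by $5eE_0\tau_d$.

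If $L_t\in(1,2]$, change measure at this stopping time. The event has $P_\mu$-probability at most $e^2P_0(M^*>1/\mu)$, where $M^*=\max_t|M_t|$. Doob's $L^2$ inequality gives

$$\int_0^\infty P_0(M^*>1/\mu)\frac{d\mu}{\mu^3}=\frac12E_0(M^*)^2\le2E_0\tau_d.$$

This proves (8) in the first case.

*The case $\Lambda_R\ge40$.* Here $\Lambda_r=e^{\Lambda_{r+1}}$ for $r<R$. Set $A_0=0$ and $A_r=\Lambda_{R+1-r}/20$ for $1\le r\le R$. Then $G_r=A_r-A_{r-1}\ge A_r/2\ge1$, and

$$e^{A_{r-1}}/G_r\le40/\Lambda_R.$$

For $r=1$ this is immediate. For $r\ge2$, the left side is at most $40e^{-0.95z}\le40/z$, where $z=\Lambda_{R+2-r}\ge\Lambda_R$.

If $L_d>A_R=\Lambda/20$, some round $r$ starts with $L\le A_{r-1}$ and increases it by more than $G_r$. Summing (9) over the rounds proves (8).

*Summing over coordinates.* For every $\mu$,

$$P_\mu(j\in S)\le d^{0.05}P_0(j\in S)+P_\mu(L_d>\Lambda/20).$$

Integrate against the spike density and use (8). Since $\mathbb P(x_j=0)\ge1/2$, nonnegative expectations under $P_0$ are at most twice their unconditional values. Therefore

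$$\mathbb P(j\in S\cap\Gamma)\le2\pi d^{0.05}\,\mathbb P(j\in S)+\frac{C}{\Lambda\Lambda_R}\,\mathbb E\sum_tu_{tj}^2.$$

Summing over $j$ completes the proof. ∎

### B.4 Proof of Theorem 2

We add a known coordinate with index $0$. Changing the dimension by one affects only the constants.

#### B.4.1 Two Distributions with Opposite Scores

Take $\lambda=1$ and put

$$\gamma=\tfrac12\sqrt{\kappa-1},\qquad \sigma=1/\Lambda,\qquad p=1/\kappa,\qquad \delta=C_1\varepsilon.$$

We choose $C_1\ge1$ below, and take $\varepsilon_0\le1/30$ small enough that $\delta\le1/2$.

The reference gradient is $g=\omega+\sigma\xi'$, where $\xi'$ is a new standard Gaussian vector. Given $x$, the *labels* $\omega_j\in\{0,\pm\gamma\}$ are symmetric and independent of one another and of $\xi$. Under $\mathsf H_0$, each label is zero with probability $p$. Under $\mathsf H_1$, this probability is $p(1+\delta)$ on spikes and $p$ elsewhere.

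With probability $1-o(1)$, all $|\sigma\xi'_j|\le1/2\le\gamma$. Then $1\le1+g_j^2\le\kappa$ for all $j$, so Assumption 1 holds.

The function $1/(1+z^2)$ is $1$-Lipschitz, so

$$\mathbb E[W_j\mid\omega_j=0]-\mathbb E[W_j\mid\omega_j\ne0]\ge\tfrac15-2\sigma\ge\tfrac1{10}.$$

Splitting according to whether $|\sigma\xi'_j|\le\gamma/2$ gives $\mathbb E[W_j\mid\omega_j\ne0]\le8/\gamma^2$. Thus $\mathbb E[W_j^2\mid b]\le\mathbb E[W_j\mid b]\le C/\kappa$ under either hypothesis.

Let $Z=\sum_{j=1}^dW_jb_j^2$, and let $\bar Z_\vartheta$ be its mean under $\mathsf H_\vartheta$. By (7),

$$\bar Z_1-\bar Z_0\ge\frac{\delta d}{10\kappa},\qquad \bar Z_\vartheta\le\frac{Cd}\kappa,\qquad \operatorname{Var}Z\le\frac{Cd^{1.74}}\kappa.$$

The variance divided by the squared gap is at most $Cd^{-0.26}\kappa/\delta^2=o(1)$. Set

$$b_0=\sqrt{(\bar Z_0+\bar Z_1)/2},\qquad g_0=0,\qquad a=(-b_0,b_1,\dots,b_d).$$

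Then $\mathcal I(a)=b_0^2-Z$ and $\|a\|_W\|b\|_W=b_0^2+Z$. By Chebyshev's inequality, with probability $1-o(1)$ the sign of $\mathcal I(a)$ identifies the hypothesis and

$$|\mathcal I(a)|\ge\frac{\delta d}{40\kappa}\ge c\delta\|a\|_W\|b\|_W.$$

Choose $C_1$ so that $c\delta\ge2\varepsilon$. The promise of the sign problem then holds with probability $1-o(1)$.

#### B.4.2 Decomposition of the Testing Advantage

Enforce the probe and round limits on every execution. Let every probe return both $\langle u_t,b\rangle$ and $\langle u_t,g\rangle$, and drop the known coordinate. This also answers any probe of $a$. Given $(x,\omega)$, the answers are

$$\langle u_t,x\rangle+\zeta_t\qquad\text{and}\qquad\langle u_t,\omega\rangle+\sigma\zeta'_t,\tag{10}$$

with fresh standard Gaussians $\zeta_t,\zeta'_t$.

Let $\mathsf P_\vartheta$ be the joint law of $x$, the seed, and the transcript under $\mathsf H_\vartheta$. Given these variables, the unobserved part of $\xi$ is standard Gaussian on the orthogonal complement of the probes, under both hypotheses. Revealing $a$ and $b$ therefore adds no information about the hypothesis. A successful method must have

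$$\mathrm{TV}(\mathsf P_0,\mathsf P_1)\ge\tfrac13-o(1).$$

Call $j$ *open at time $t$* if $\sum_{l\le t}u_{lj}^2>d^{-0.6}$, and *closed* otherwise. Define $\tilde{\mathsf P}_\vartheta$ by running the same method, but omitting the labels of closed spikes from the second answer in (10). Then

$$\tfrac13-o(1)\le\underbrace{\mathrm{TV}(\mathsf P_0,\tilde{\mathsf P}_0)+\mathrm{TV}(\mathsf P_1,\tilde{\mathsf P}_1)}_{\text{Term A}}+\underbrace{\mathrm{TV}(\tilde{\mathsf P}_0,\tilde{\mathsf P}_1)}_{\text{Term B}}.\tag{11}$$

#### B.4.3 Closed Spikes (Term A)

In the modified experiment, the labels of closed spikes have not been used. Given $x$, the seed, and the past answers, they remain independent and symmetric. Apply the chain rule for relative entropy to the laws that also include $\omega$, and then marginalize:

$$\mathrm{KL}(\tilde{\mathsf P}_\vartheta\|\mathsf P_\vartheta)\le\frac1{2\sigma^2}\sum_t\tilde{\mathbb E}\Big(\sum_{\substack{j\in\Gamma\\ \text{closed at }t}}u_{tj}\omega_j\Big)^2\le\frac{\gamma^2}{2\sigma^2}\,d^{-0.6}\,\mathbb E|\Gamma|.$$

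In the last step, cross terms vanish, and each coordinate accumulates squared weight at most $d^{-0.6}$ while closed. Since $\gamma^2\le d^{1/4}$ and $\mathbb E|\Gamma|\le d^{0.3}$, the bound is at most $\Lambda^2d^{-0.05}$. Pinsker's inequality shows that Term A is $o(1)$.

#### B.4.4 Open Spikes (Term B)

Let $S$ be the final set of open coordinates. In the modified experiment, draw each spike's label when it opens, by reading the next entry of an i.i.d. tape. Only the law of this tape depends on the hypothesis. One entry has relative entropy at most

$$\frac{p^2\delta^2}{p(1+\delta)\big(1-p(1+\delta)\big)}\le\frac{4\delta^2}\kappa.$$

Put $n_0=\kappa/(200\delta^2)$. By Pinsker's inequality, the two tapes can be coupled so that their first $\lfloor n_0\rfloor$ entries agree with probability at least $9/10$. Use the same remaining randomness in both experiments. The transcripts then agree unless these entries differ or more than $n_0$ spikes open. Hence

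$$\text{Term B}\le\tfrac1{10}+\tilde{\mathsf P}_0(|S\cap\Gamma|>n_0)\le\tfrac1{10}+\mathsf P_0(|S\cap\Gamma|>n_0)+o(1).$$

Together with (11), this gives $\mathbb E_{\mathsf H_0}|S\cap\Gamma|\ge n_0/5$.

Under $\mathsf H_0$, the vector $g$ is independent of $(x,\xi)$, so it can be treated as part of the seed. The set $S$ depends only on the probe directions, which are determined after $R$ rounds. Also $|S|\le d^{0.6}Q$. Lemma 7 now gives

$$\frac{n_0}5\le\frac{CQ}{\Lambda\Lambda_R}+2d^{-0.05}Q\le\frac{C'Q}{\Lambda\Lambda_R}.$$

Thus $Q\ge c\kappa\varepsilon^{-2}\Lambda\Lambda_R$. ∎

### B.5 Proof of Theorem 5

Draw $b$ as in Section B.2. By (7) and Chebyshev's inequality, $d^{-1}\sum_{j\in\Gamma}b_j^2\to1$ and $d^{-1}\|b\|^2\to2$ in probability. The inclusion hypothesis and Lemma 7 give

$$\rho\big(\tfrac12-o(1)\big)-\pi\le\mathbb E|S\cap\Gamma|\le\frac{C\bar Q}{\Lambda\Lambda_R}+2d^{-0.15}.$$

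This proves the lower bound.

For attainment, (2) and Cauchy–Schwarz give $b_j^2\le C\|b\|^2\,\mathbb P(\hat b_j\ne0)$. The list from Step 1 contains the support of $\hat b$ and has expected size at most $2$. It costs $O(\Lambda\Lambda_R)$ expected measurements in $R$ rounds. ∎

### B.6 Proof of Theorem 3

Again add a coordinate $0$, with $g_0=0$, and take $\lambda=1$. For $j\ge1$, let $g_j=\frac34\omega_j+\frac14U_j$. Here the $\omega_j$ are fair bits and the $U_j$ are uniform on $[0,1]$, all independent. Assumption 1 holds with $\kappa=2$.

Draw $J$ uniformly from $[d]$, and set

$$b=e_J+\sqrt{0.8}\,e_0,\qquad a=e_J-\sqrt{0.8}\,e_0.$$

The score $\mathcal I(a)=0.8-W_J$ is at most $-0.14$ if $\omega_J=0$, and at least $0.16$ otherwise. Since $\|a\|_W\|b\|_W\le1.8$, the promise holds, and the method must predict $\omega_J$.

Condition on the seed. All information about $g$ is contained in $Vg$, where $V$ is a fixed matrix with $Q'\le Q$ orthonormal rows. We use the inequality of Zamir and Feder (1993): if $U$ has i.i.d. entries of differential entropy $\mathsf h(U_1)$, then $\mathsf h(VU)\ge Q'\mathsf h(U_1)$. Here $\mathsf h(U_1)=0$. Since $\operatorname{Var}(g_j)\le1/4$, the mutual information satisfies

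$$I(\omega;Vg)=\mathsf h(Vg)-\mathsf h(VU/4)\le\frac{Q'}2\log\frac{2\pi e}4+Q'\log4\le3Q.$$

The bits are independent, so $I(\omega_J;Vg\mid J)\le3Q/d$. After averaging over the seed, Fano's inequality shows that success probability $2/3$ requires more than $0.05$ nats. Hence $Q\ge d/60$. ∎

### B.7 Proof of Corollary 4

An $\varepsilon$-accurate method solves the sign problem, so Theorems 2 and 3 give the lower bounds.

With one round, probing all $d$ coordinates determines $Wb$ exactly. With $R+1\ge2$ rounds, run SPIF with $k=\lceil6C\kappa/\varepsilon^2\rceil$, and abort if its cost would exceed six times the expected-cost bound of Theorem 1. Chebyshev's and Markov's inequalities bound the two failure probabilities by $1/6$ each. ∎
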